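# A Sharp Learning-Rate Threshold for Catastrophic Forgetting on Arbitrary Task Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent stability bounds on the expected forgetting of SGD contain a gradient alignment term that depends on the training trajectory. They therefore leave open whether a learning-rate schedule alone can prevent forgetting on every task sequence. We answer this question for $L$-Lipschitz, $\beta$-smooth losses. Under the continuously decaying schedule $c/t$, the worst-case average forgetting over $T$ tasks tends to zero if and only if $c\le1/\beta$. No convexity, task similarity, realizability or random ordering is needed. Above the threshold we compute the limit exactly. For $1\le c\beta\le2$ it equals $(1-2/e)(c\beta-1)cL^2$. Below the threshold the worst case is $\Theta(\ln T/T)$. At the threshold this rate persists for convex losses, but it becomes $\Theta(T^{-2/3})$ for non-convex losses, because later tasks can amplify the sampling noise of earlier ones. Our finite-horizon bounds cover the transition between these regimes. Finally, among all schedules with vanishing worst-case forgetting, $1/(\beta t)$ has asymptotically the largest cumulative learning rate.

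## I. Introduction

**Table I.** Forgetting under continuous decay as $T\to\infty$, with all other parameters fixed. Here $a=c\beta$, $\overline{\mathcal G}_T$ is the average cumulative gradient alignment in (5), and $\phi$ is given in (3). The bounds of [1] assume $a\le2$ in the convex case and bounded losses in the non-convex case. Our entries are worst cases over all task sequences.

| Case | Upper bound in [1] | Ours, $a<1$ | Ours, $a=1$ | Ours, $a>1$ |
|---|---|---|---|---|
| Convex | $-\overline{\mathcal G}_T+O(\ln T/T)$ | $\Theta(\ln T/T)$ | $\Theta(\ln T/T)$ | $cL^2\phi(a)+o(1)$ |
| Non-convex | $-\overline{\mathcal G}_T+O(T^{-1/(1+a)})$ | $\Theta(\ln T/T)$ | $\Theta(T^{-2/3})$ | $cL^2\phi(a)+o(1)$ |

In continual learning (CL), one model is trained on tasks that arrive in succession, and training on a new task can undo what was learned before [2]. The usual measure of this *catastrophic forgetting* is the increase in the risk of a task between the end of its own training and the end of the sequence, averaged over tasks [3].

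Zheng et al. [1] recently bounded this quantity for SGD with general smooth losses. Of their three learning-rate schedules, the one that keeps decaying across task boundaries gives the best generalization bounds. Their forgetting bounds also contain the *cumulative gradient alignment* (CGA), a weighted sum of inner products between old and current gradients. This term is not estimated, and its trivial bound does not vanish. For any single task it can indeed be large and negative.

We ask whether the tasks can all interfere with one another at once. That is, *how large can the average forgetting be when the task sequence is arbitrary, and which schedules force it to vanish?*

The answer is a threshold at $c\beta=1$, as shown in Table I. The gradients of the old tasks are the same vectors that moved the model, so their first-order contributions to forgetting telescope. Under continuous decay they sum to about $-\frac1{2c}\sum_i\|w_T-w_i\|^2$, while curvature contributes at most $\frac\beta2\sum_i\|w_T-w_i\|^2$. Most of our work concerns two further issues: the exact worst case when curvature dominates, and the effect of sampling noise when the two terms nearly cancel.

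This paper makes three contributions.

- We compute the limiting worst-case population forgetting under continuous decay for every $c$. It is the same for convex and non-convex losses.
- We prove finite-horizon upper and lower bounds that hold uniformly across the threshold and exhibit the critical exponent $2/3$. As a consequence, the average CGA is asymptotically nonnegative whenever $c\beta\le1$.
- We prove a lower bound for arbitrary schedules, which shows that continuous decay with $c=1/\beta$ is extremal.

## II. Related Work

**Empirical studies in CL.** Many methods act directly on the interference between tasks. GEM projects each update to avoid conflict with gradients on stored examples [3], and EWC penalizes changes to important parameters [4]. We study plain SGD, which uses neither memory nor a penalty.

**Theoretical analysis of CL.** Evron et al. [5] show that fitting each linear regression task to convergence can cause nearly total forgetting under an adversarial order. Vanishing guarantees are known for cyclic orders [5], [6] and for random orders of jointly realizable tasks [7], [8]. Levinstein et al. [7] obtain optimal rates in the latter setting by increasing the regularization. They note that signed forgetting is difficult to analyze and use the loss on seen tasks instead. Cao et al. [9] bound a parameter-distance version of forgetting for convex losses in terms of the distances between task optima. We impose no relation between tasks.

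**Online learning.** Our telescoping identity is the one behind the logarithmic regret bound of Hazan et al. [10]. We use it in the opposite direction, with smoothness in place of strong convexity. Lower bounds on regret that hold for every sequence were studied in [11], [12]. Guzmán et al. [12] show that follow-the-leader has nonnegative regret, whereas linearized follow-the-regularized-leader can have linear negative regret. Gradient descent with rate $1/(\beta t)$ is follow-the-leader on quadratic majorants, as in Mairal's majorization-minimization scheme [13]. Together, these facts already explain why forgetting vanishes at $c\beta=1$ for noiseless tasks with one step each. They do not give our population rates or the limit above the threshold.

The closest work is [1], whose setting we adopt. We go beyond it in three ways. (1) Our bounds contain no trajectory-dependent term. (2) For $c\beta\le1$, our non-convex bounds decay faster in $T$ than even the explicit part of the bound in [1], and they do not require bounded losses. (3) We prove lower bounds. Like [1], we use the expansivity estimates of Hardt et al. [14]. Negative curvature was used to amplify perturbations in the stability lower bounds of Zhang et al. [15]. A lower bound on forgetting must also prevent that curvature from lowering the final risk, which leads us to a different construction.

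## III. Preliminary

### A. Continual Learning Setting

There are $T\ge2$ tasks. Task $\tau$ has a distribution $\mathcal D_\tau$ and a dataset $S_\tau$ of $n$ i.i.d. samples, independent across tasks. SGD takes $N$ steps on each task:

$$w_{\tau,t+1}=w_{\tau,t}-\eta_{\tau,t}\nabla f(w_{\tau,t};z_{\tau,t}),\qquad t=0,\dots,N-1.$$

Each $z_{\tau,t}$ is drawn uniformly from $S_\tau$ with replacement. We set $w_{\tau,0}=w_{\tau-1}$ and $w_\tau=w_{\tau,N}$. The population risk $R_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w;z)$ is assumed finite, and $R_{S_i}$ denotes the empirical risk.

Except in Section IV-D, we use the *continuously decaying* schedule

$$\eta_{\tau,t}=\frac{c}{(\tau-1)N+t+1}.\tag{1}$$

Throughout, we write

$$a=c\beta,\qquad m=\min\{n,N\},\qquad h_\tau=\sum_{t=0}^{N-1}\eta_{\tau,t}.$$

The Huber function is $H(x)=\frac12x^2-\frac12(|x|-1)_+^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

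**Definition 1 (Forgetting in expectation [1]).**

$$F_T=\frac1{T-1}\sum_{i=1}^{T-1}\mathbb E\big[R_i(w_T)-R_i(w_i)\big].\tag{2}$$

### B. Worst-Case Forgetting

**Assumption 1.** Every $f(\cdot;z):\mathbb R^D\to\mathbb R$ is $L$-Lipschitz.

**Assumption 2.** Every $f(\cdot;z)$ is $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz.

**Definition 2 (Worst-case forgetting).** Fix $L,\beta,n,N,T$ and the schedule. Let $F_T^\star$ be the supremum of $F_T$ over all dimensions, initial points, distributions $\mathcal D_1,\dots,\mathcal D_T$ and losses satisfying Assumptions 1 and 2. Let $F_T^{\rm cvx}$ be the same supremum restricted to convex losses.

## IV. Theoretical Analysis

### A. The Limiting Worst Case

Define

$$\phi(a)=\begin{cases}0,&0<a\le1,\\ (1-2/e)(a-1),&1\le a\le2,\\ a-1-ae^{-2/a},&a\ge2.\end{cases}\tag{3}$$

This function is positive for $a>1$, since $e^{-2x}<1-x$ on $(0,1/2]$. Our first result is proved in Appendix B.

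**Theorem 1.** *For every $c>0$ and all $n,N\ge1$,*

$$\lim_{T\to\infty}F_T^\star=\lim_{T\to\infty}F_T^{\rm cvx}=cL^2\phi(c\beta).$$

*Moreover, if $a>1$, then*

$$\phi(a)-C_a\frac{\ln T}{T}\le\frac{F_T^{\rm cvx}}{cL^2}\le\frac{F_T^\star}{cL^2}\le\phi(a)+\frac{C_a}{\sqrt T},\tag{4}$$

*where $C_a$ depends only on $a$ and is bounded on bounded subsets of $(1,\infty)$.*

**Remark 1.** The vanishing for $a\le1$ comes from cancellation between tasks. If task $i$ has loss $Lw$ and every later task has loss $-Lw$, then the risk of task $i$ increases by at least $cL^2\ln\frac{T+1}{i+1}$. These individual worst cases average to about $cL^2$, so bounding each task by its own worst case cannot prove Theorem 1. For $a>1$, the limit is attained by deterministic one-dimensional tasks, and more data does not reduce it.

### B. Finite-Horizon Rates

We first treat *convex* losses. For both theorems in this subsection, the upper bounds are proved in Appendix C and the lower bounds in Appendix D.

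**Theorem 2.** *For all $0<a\le2$, $T\ge2$ and $n,N\ge1$,*

$$F_T^{\rm cvx}\asymp cL^2\Big[(a-1)_++\frac{\ln T}T\Big].$$

The *non-convex* rate has one more term. For $M\ge1$, let

$$\Psi(M)=\frac BM\ln\frac{eM}{B^3},\qquad B=B(M)=\min\big\{(1-a)_+^{-1/2},\,M^{1/3}\big\},$$

with $0^{-1/2}=\infty$. Let $\bar m=2n$ if $N\ge16n\ln(nT)$, and $\bar m=N$ otherwise.

**Theorem 3.** *For all $0<a\le2$, $T\ge2$ and $n,N\ge1$,*

$$(a-1)_++\frac{\ln T}T+\Psi(\bar mT)\ \lesssim\ \frac{F_T^\star}{cL^2}\ \lesssim\ (a-1)_++\frac{\ln T}T+\Psi(mT).$$

**Remark 2.** Since $M\Psi(M)$ is nondecreasing, the two sides differ by a factor $O(\bar m/m)$. They match up to constants when the number of epochs $N/n$ is bounded, and also when it is at least $16\ln(nT)$. In between, they differ by $O(\ln(nT))$ at most. In the matching regimes, the rate at the threshold is

$$F_T^\star\asymp\frac{L^2}{\beta}\Big[\frac{\ln T}T+\frac1{(mT)^{2/3}}\Big].$$

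For any fixed $n$ and $N$, the rate is $\Theta(T^{-2/3})$ throughout the window $|c\beta-1|=O(T^{-2/3})$. This lower bound also holds for losses with values in $[0,L^2/\beta]$ (Appendix D-C).

**Remark 3.** The extra term comes from delayed overfitting. In our construction, the samples of an early task leave a small trace in the parameters. Later tasks enlarge this trace without ever seeing those samples.

### C. Cumulative Gradient Alignment

The CGA of [1] and its average are

$$\mathcal G_{T,i}=\sum_{\tau=i+1}^T\sum_{t=0}^{N-1}\eta_{\tau,t}\,\mathbb E\big\langle\nabla R_{S_i}(w_{\tau,t}),\nabla R_{S_\tau}(w_{\tau,t})\big\rangle,\qquad\overline{\mathcal G}_T=\frac1{T-1}\sum_{i=1}^{T-1}\mathcal G_{T,i}.\tag{5}$$

The following bound is proved in Appendix C-C.

**Corollary 1.** *Under Assumptions 1 and 2, if $c\beta\le1$, then every task sequence satisfies*

$$-\overline{\mathcal G}_T\lesssim cL^2\Big[\frac{\ln T}T+\Psi(NT)\Big].$$

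**Remark 4.** GEM enforces nonnegative alignment with each stored task at each step. Plain SGD satisfies an averaged form of this constraint automatically, up to a vanishing error.

### D. Arbitrary Learning-Rate Schedules

We now allow any deterministic rates $\eta_{\tau,t}\ge0$, including non-monotone ones. The next theorem is proved in Appendix E.

**Theorem 4.**

*(a) Every schedule satisfies $F_T^{\rm cvx}\ge\frac{L^2}\beta H(\beta h_T)$.*

*(b) If $1\le s<T$ and $\eta_{\tau,t}\le1/\beta$ for all $s<\tau\le T$ and all $t$, then*

$$F_T^{\rm cvx}\ge\frac{L^2}{2\beta}\Big(\frac sT-\exp\Big(-\beta\sum_{\tau=s+1}^Th_\tau\Big)\Big)_+^2.$$

*(c) If an infinite schedule satisfies $F_T^{\rm cvx}\to0$, then*

$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{\tau=1}^Th_\tau\le\frac1\beta.$$

**Remark 5.** The constant and intra-task decaying schedules of [1] have the same $h_\tau>0$ on every task. By (a), their worst-case forgetting does not vanish for any $c>0$. Part (c) quantifies the stability-plasticity dilemma: the cumulative learning rate controls how far SGD can travel, and it can be at most $(1+o(1))\beta^{-1}\ln T$. By Theorem 1, schedule (1) with $c=1/\beta$ attains this limit, even for non-convex losses.

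## V. Example

Two distinct losses suffice to display the threshold. Let $L=\beta=1$ and $w_0=0$. The first half of the tasks have loss $H(w)$, and the rest have loss $H(w-1)$. As $T\to\infty$, we have $1-w_{\lfloor xT\rfloor}\to(2x)^{-a}$ for $x\ge1/2$. Hence

$$F_T\to\frac14(1-2^{-a})^2-\frac12\int_{1/2}^1\big[(2x)^{-2a}-2^{-2a}\big]\,dx.$$

The first term is the harm to the first half, and the second is the later improvement on the second half. The limit is about $-0.027$ at $a=1/2$, exactly $0$ at $a=1$, and $1/12$ at $a=2$.

## VI. Conclusion

Continuous decay makes average forgetting vanish on all smooth Lipschitz task sequences exactly when $c\le1/\beta$. No schedule with asymptotically larger cumulative learning rate has this property. Convexity does not affect the limiting worst case, but it changes the rate near the threshold.

**Limitation.** The measure $F_T$ is a signed average, so a small value guarantees neither retention of each task nor low final risk. The task distributions are arbitrary but fixed before training. The non-convex lower bound uses a dimension that grows with $T$, and its constants are not optimized. A logarithmic gap remains for intermediate numbers of epochs.

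## Appendix A. Preliminaries on the SGD Trajectory

Replacing $f(w;z)$ by $\beta L^{-2}f(Lw/\beta;z)$ and $\eta$ by $\beta\eta$ rescales the trajectory and multiplies forgetting by $\beta/L^2$. We therefore take $L=\beta=1$ and $c=a$ in all proofs. Put

$$\Sigma=(T-1)F_T,\qquad d_i=w_T-w_i,\qquad\gamma=\frac1a-1.$$

Under (1), for $1\le i\le j\le T$ and $\tau\ge2$,

$$\frac a\tau\le h_\tau\le\frac a{\tau-1},\qquad\sum_{l=i+1}^jh_l\le a\ln\frac ji,\qquad\|d_i\|\le a\ln\frac Ti.\tag{6}$$

**Lemma 1.** *If $R$ is $1$-Lipschitz and $1$-smooth, and $v=\nabla R(w)$, then*

$$R(w+d)-R(w)\le H(\|d+v\|)-\tfrac12\|v\|^2\le\langle v,d\rangle+\tfrac12\|d\|^2-\tfrac12(\|d\|-2)_+^2.$$

*Proof.* Let $y$ be the projection of $d+v$ onto the unit ball. Use smoothness from $w$ to $w+y-v$, and the Lipschitz property from there to $w+d$. This bounds the left side by $\frac12\|y\|^2-\frac12\|v\|^2+\|d+v-y\|$, which is the middle expression. The second inequality follows from $\|v\|\le1$. ∎

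Let $\mathcal F_i$ be generated by the datasets and sampled indices of tasks $1,\dots,i$. For $i\ge2$, define

$$g_i=\frac ia(w_{i-1}-w_i),\quad\mu_i=\nabla R_i(w_{i-1}),\quad v_i=\nabla R_i(w_i),\quad\xi_i=\frac1N\sum_t\nabla f(w_{i-1};z_{i,t})-\mu_i.$$

The next lemma treats a whole task as one noisy step.

**Lemma 2.** *We have $\|g_i\|\le2$ and*

$$g_i=\mu_i+\xi_i+b_i=v_i+\xi_i+\zeta_i,\qquad\|b_i\|,\ \|\zeta_i\|\le\frac{1+2a}{i-1}.$$

*Moreover, $\mathbb E[\xi_i\mid\mathcal F_{i-1}]=0$ and $\mathbb E[\|\xi_i\|^2\mid\mathcal F_{i-1}]\le2/m$.*

*Proof.* We have $g_i=\sum_tp_t\nabla f(w_{i,t};z_{i,t})$ with $\frac1N\le p_t\le\frac i{(i-1)N}$, so $\|g_i\|\le2$. Replacing every $p_t$ by $1/N$ changes the sum by at most $1/(i-1)$. Replacing $w_{i,t}$ by $w_{i-1}$ then changes it by at most $h_i$. Also $\|\mu_i-v_i\|\le h_i$. The bounds on $b_i$ and $\zeta_i$ follow from (6).

Given $\mathcal F_{i-1}$, each vector $\nabla f(w_{i-1};z_{i,t})-\mu_i$ has mean zero and second moment at most $1$. Two different steps use independent samples unless their indices coincide, which has probability $1/n$. The conditional second moment of $\xi_i$ is therefore at most $1/N+1/n$. ∎

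**Lemma 3.** *Along every trajectory,*

$$\sum_{i=2}^T\Big[\langle v_i,d_i\rangle+\frac{\|d_i\|^2}2\Big]=-\frac{\|d_1\|^2}a+\sum_{i=2}^T\Big[\frac{a\|g_i\|^2}{2i}-\frac\gamma2\|d_i\|^2-\langle\xi_i+\zeta_i,d_i\rangle\Big].$$

*Proof.* Since $g_i=\frac ia(d_i-d_{i-1})$,

$$\langle g_i,d_i\rangle=\frac i{2a}\big(\|d_i\|^2-\|d_{i-1}\|^2\big)+\frac a{2i}\|g_i\|^2.$$

Sum by parts, use $d_T=0$, and substitute $v_i=g_i-\xi_i-\zeta_i$. ∎

**Lemma 4.** *Let $a\le2$ and $2\le i\le j\le T$. Put $\Lambda=1$ for convex losses and $\Lambda=(j/i)^a$ otherwise. Then*

$$\big|\mathbb E\langle\xi_i,w_j-w_i\rangle\big|\lesssim\frac{a\Lambda}i\Big(\frac1m+\frac1{i\sqrt m}\Big).$$

*Proof.* Use primes for the run in which the dataset and indices of task $i$ are resampled independently and everything else is kept. Given $\mathcal F_{i-1}$, the centered vector $\xi_i$ is independent of this run. Thus $\mathbb E\langle\xi_i,w_j'-w_i'\rangle=0$.

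A gradient step of size $\eta$ on a $1$-smooth function is $(1+\eta)$-Lipschitz. It is $1$-Lipschitz if the function is convex and $\eta\le2$ [14]. By (6), $\|w_j-w_j'\|\le\Lambda\|w_i-w_i'\|$. The quantity in the lemma is therefore at most

$$2\Lambda\,\mathbb E\big[\|\xi_i\|\,\|w_i-w_i'\|\big]=\frac{2a\Lambda}i\,\mathbb E\big[\|\xi_i\|\,\|\xi_i-\xi_i'+b_i-b_i'\|\big].$$

Apply Cauchy–Schwarz and Lemma 2. ∎

## Appendix B. The Limiting Worst Case

For $a\le1$, Theorem 1 follows from $F_T^{\rm cvx}\ge0$ and the upper bound in Theorem 3, whose proof in that range does not use this appendix. Here we assume $a>1$ and prove (4). Constants in $O(\cdot)$ depend only on $a$ and are bounded for bounded $a$.

### A. A Scalar Control Problem

Let $\bar\rho=\min\{a,2\}$. Define $u^\star(\rho)=1$ for $\rho\le\bar\rho$ and $u^\star(\rho)=\bar\rho-1$ for $\rho>\bar\rho$.

**Lemma 5.** *Let $u_2,\dots,u_T\in[-1,1]$, and suppose that $\rho_i=\sum_{j>i}au_j/j\ge0$ for $1\le i\le T$. Then*

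$$\sum_{i=2}^T\Big[H(\rho_i-u_i)-\frac{u_i^2}2\Big]\le Ta\phi(a)+O(\ln T).$$

*If $u_i=u^\star(\rho_i)$ for all $i$, the sum equals $Ta\phi(a)+O(\ln T)$.*

*Proof.* On $[0,\bar\rho]$, set

$$V(\rho)=\frac{\rho^2}2+(a-1)(\rho+a)-a(a+\bar\rho-2)e^{(\rho-\bar\rho)/a}.$$

On this interval $V'$ is concave and $V=\rho^2/2-\rho+aV'$. Also $V'(\bar\rho)=1$, $V'(0)=\phi(a)$ and $V(0)=a\phi(a)$. Extend $V$ with slope $1$ beyond $\bar\rho$, so that $V'$ is bounded and Lipschitz. We claim that

$$\max_{|u|\le1}\Big\{H(\rho-u)-\frac{u^2}2+auV'(\rho)\Big\}=V(\rho),\tag{7}$$

with the maximum attained at $u^\star(\rho)$. The expression in braces is concave in $u$, so it suffices to check the first-order condition.

If $\rho\le\bar\rho$, its derivative at $u=1$ is $aV'(\rho)-\rho$. This is concave in $\rho$, with endpoint values $a\phi(a)\ge0$ and $a-\bar\rho\ge0$. Hence $u=1$ is optimal, and the value is $\rho^2/2-\rho+aV'=V$.

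If $\rho>\bar\rho$, the derivative at $u=\bar\rho-1$ is $a-\bar\rho$. Either this is zero, or it is positive and $u=1$. Hence this $u$ is optimal. The value differs from $V(\rho)$ by $(a-\bar\rho)(\bar\rho-2)=0$. This proves (7).

Since $\rho_{i-1}=\rho_i+au_i/i$, equation (7) and Taylor's formula give

$$H(\rho_i-u_i)-\frac{u_i^2}2\le V(\rho_i)-au_iV'(\rho_i)=iV(\rho_i)-(i-1)V(\rho_{i-1})+O(1/i).$$

The inequality is an equality when $u_i=u^\star(\rho_i)$. Sum over $i$, using $\rho_T=0$ and $\rho_1\le a\ln T$. ∎

### B. Proof of Theorem 1

*Upper bound.* Let $\tilde d_i=-\sum_{j>i}a\mu_j/j$. By Lemma 2 and the orthogonality of martingale differences, $\mathbb E\|d_i-\tilde d_i\|=O(i^{-1/2})$. Since $H$ is $1$-Lipschitz and $\|v_i-\mu_i\|\le h_i$, Lemma 1 gives, for $i\ge2$,

$$\mathbb E[R_i(w_T)-R_i(w_i)]\le\mathbb E\Big[H(\|\tilde d_i+\mu_i\|)-\frac{\|\mu_i\|^2}2\Big]+O(i^{-1/2}).\tag{8}$$

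Set $\rho_i=\|\tilde d_i\|$ and $u_i=\frac ia(\rho_{i-1}-\rho_i)$. The triangle inequality gives $|u_i|\le\|\mu_i\|\le1$. Squaring the equation $\|\tilde d_i-\frac ai\mu_i\|=\rho_i+\frac aiu_i$ and solving for $\langle\tilde d_i,\mu_i\rangle$ yields

$$\|\tilde d_i+\mu_i\|^2=(\rho_i-u_i)^2+\Big(1+\frac ai\Big)\big(\|\mu_i\|^2-u_i^2\big).$$

The map $x\mapsto H(\sqrt x)$ is $\frac12$-Lipschitz. The bracket on the right of (8) is therefore at most $H(\rho_i-u_i)-u_i^2/2+a/(2i)$. Apply Lemma 5 to each trajectory. Task 1 contributes at most $a\ln T$, so $\Sigma\le Ta\phi(a)+O(\sqrt T)$.

*Lower bound.* Starting from $\rho_T=0$, define $u_i=u^\star(\rho_i)$ and $\rho_{i-1}=\rho_i+au_i/i$ backwards. Work in dimension one, with every task a point mass. Task 1 has zero loss, and task $i\ge2$ has the convex loss $H(w-w_{i-1}-u_i)$. The trajectory is deterministic, so this recursion fixes all tasks before training.

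Here $\mu_i=-u_i$ and $\xi_i=0$, so Lemma 2 gives $d_i=\rho_i+O(1/i)$. As $|w_i-w_{i-1}|=O(1/i)$,

$$R_i(w_T)-R_i(w_i)=H(\rho_i-u_i)-u_i^2/2+O(1/i).$$

Lemma 5 gives $\Sigma=Ta\phi(a)+O(\ln T)$. Dividing both estimates by $a(T-1)$ proves (4). ∎

## Appendix C. Finite-Horizon Upper Bounds

### A. Upper Bound in Theorem 2

Let $\omega(r)=\frac{\gamma_+}4r^2+\frac14(r-2)_+^2$. For $x,r\ge0$,

$$xr-\omega(r)\le\min\{x^2/\gamma_+,\ 2x+x^2\},\tag{9}$$

where the first entry is omitted if $\gamma_+=0$. By (6), $\sum_i\|d_i\|^2\le2a^2T$, and task 1 contributes at most $a\ln T$ to $\Sigma$. Lemmas 1–3 therefore give

$$\Sigma\le3a\ln T+a(a-1)_+T+\sum_{i=2}^T\mathbb E\big[\|\zeta_i\|\|d_i\|-\omega(\|d_i\|)\big]+Z,$$

where

$$Z=\sum_{i=2}^T\mathbb E\big[-\langle\xi_i,d_i\rangle-\omega(\|d_i\|)\big].$$

If $a\le1/2$, then $1/\gamma\le2a$, and the first entry of (9) bounds the sum involving $\zeta_i$ by $O(a)$. If $1/2<a\le2$, the second entry bounds it by $O(\ln T)$. Thus, without any convexity assumption and for an absolute constant $C$,

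$$\Sigma\le Ca\ln T+a(a-1)_+T+Z.\tag{10}$$

For convex losses, Lemma 4 with $j=T$ gives $Z\lesssim a\ln T$. ∎

### B. Upper Bound in Theorem 3

If $(a-1)\ln T\ge1$, then $T^{-1/2}\le a-1$, and (4) proves the claim. Otherwise $(j/i)^a\le e\,j/i$ for $i\le j\le T$, and we bound $Z$ in (10). We follow the noise of each task by stability for a limited time, and charge its remaining effect to the negative terms $-\omega$.

Let $B=B(mT)$. For each $k\ge1$ with $2^k\le T$, let $A_k$ be the largest power of two not exceeding $\min\{B,\sqrt{m2^k}\}$. Define the integer intervals and the noise sum

$$I_k=[2^k,2^{k+1})\cap[2,T],\qquad W_k=[2^{k+1}A_k,\,2^{k+2}A_k),\qquad\Xi_k=\sum_{i\in I_k}\xi_i.$$

The $A_k\ge1$ are nondecreasing, so the $W_k$ are disjoint. By Lemma 2, $\mathbb E\|\Xi_k\|^2\le2^{k+1}/m$. For $j>T$, set $w_j=w_T$ and $d_j=0$.

For $i\in I_k$, write $d_i=(w_j-w_i)+d_j$ and average over $j\in W_k$. Since $\omega\ge0$ and $\omega(0)=0$, we obtain $Z\le\sum_k(X_k+Y_k)$, where

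$$X_k=-\frac1{|W_k|}\sum_{j\in W_k}\sum_{i\in I_k}\mathbb E\langle\xi_i,w_j-w_i\rangle,\qquad Y_k=\sum_{j\in W_k}\mathbb E\Big[\frac{\|\Xi_k\|}{|W_k|}\|d_j\|-\omega(\|d_j\|)\Big].$$

Lemma 4 and the inequality $A_k\le\sqrt{m2^k}$ bound $X_k$, and (9) bounds $Y_k$:

$$X_k\lesssim\frac am\min\Big\{A_k,\frac T{2^k}\Big\}+a2^{-k/2},\qquad Y_k\lesssim\min\Big\{\frac1{m\gamma_+A_k},\sqrt{\frac{2^k}m}\Big\}.$$

The terms $a2^{-k/2}$ sum to $O(a)$. We sum the remaining terms over three ranges.

1. **$2^k\le B^2/m$.** Both terms are $O(\sqrt{2^k/m})$, and their sum is $O(B/m)$. If this range is nonempty, then $B^2\ge2$, so $a\ge1/2$. The sum is thus $O(aB/m)$.
2. **$B^2/m<2^k<T/B$.** If this range is nonempty, then $B^3<mT$. Hence $B=(1-a)^{-1/2}$ and $1/\gamma=aB^2$. As $B/2<A_k\le B$, both terms are $O(aB/m)$. There are at most $1+\log_2(mT/B^3)$ such $k$.
3. **$2^k>B^2/m$ and $2^k\ge T/B$.** Here $2^{k+1}A_k>T$, so $Y_k=0$. The terms $aT/(m2^k)$ sum to $O(aB/m)$.

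Therefore

$$Z\lesssim a+\frac{aB}m\ln\frac{emT}{B^3}=a+aT\Psi(mT),$$

and (10) completes the proof. ∎

### C. Proof of Corollary 1

Condition on all datasets and replace $R_i$ by $R_{S_i}$. The samples within a task are now i.i.d., so Lemma 2 holds with $m=N$. So does Lemma 4, with only the indices resampled. The preceding proof then applies to $\tilde\epsilon_{T,i}=\mathbb E[R_{S_i}(w_T)-R_{S_i}(w_i)]$ and gives

$$\sum_{i<T}\tilde\epsilon_{T,i}\lesssim a\ln T+aT\Psi(NT).$$

Applying the lower smoothness inequality to each update gives

$$\tilde\epsilon_{T,i}\ge-\mathcal G_{T,i}-\frac12\sum_{\tau>i}\sum_t\eta_{\tau,t}^2\ge-\mathcal G_{T,i}-\frac{a^2}{2iN}.$$

Sum over $i$ and divide by $T-1$. ∎

## Appendix D. Finite-Horizon Lower Bounds

### A. Lower Bound in Theorem 2

Give task $\tau$ the deterministic loss $(-1)^\tau w$ on $\mathbb R$. Then

$$\Sigma=-\sum_{\tau=2}^Th_\tau(-1)^\tau\sum_{i<\tau}(-1)^i=\sum_{\tau\le T,\ \tau\text{ even}}h_\tau\ge\frac a2\ln\big(\lfloor T/2\rfloor+1\big)\ge\frac a4\ln T.\tag{11}$$

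Consequently, an additive error $O(a\ln T)$ in any other lower bound on the worst-case $\Sigma$ can be absorbed at the cost of a constant factor. Applying this to (4) proves the lower bound in Theorem 2. ∎

### B. Lower Bound in Theorem 3

Write $q=\bar m$ and $B=B(qT)$, and note that $m\le q$. By the previous subsection, it suffices to find an instance with $\Sigma\ge c_0aT\Psi(qT)-O(a\ln T)$ for an absolute $c_0>0$.

We may assume $a\le1$. Indeed, for $a>1$, SGD with constant $a$ on $f/a$ follows the same trajectory as SGD with constant $1$ on $f$, and $\Psi$ is unchanged. We may also assume $B\ge128q$, since otherwise

$$T\Psi(qT)\le\frac Bq\Big(\ln(eT)+\ln\frac qB\Big)\lesssim\ln T.$$

Now $1-a\le B^{-2}$, so $a\ge3/4$ and $0\le\gamma\le2B^{-2}$.

**Step 1: Parameters.** Set

$$A=\lfloor B/8\rfloor\ge16q,\qquad K=8q,\qquad\mathcal I=\Big\{i\in\mathbb N:\frac{A^2}q\le i\le\frac T{2A}\Big\}.$$

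For $i\in\mathcal I$, let $J_i=A(i+1)\le T$. For $j\ge2$, let $\theta_j=1-\prod_t(1-\eta_{j,t})$. As a function of $a\in[0,1]$, $\theta_j$ is increasing and concave, with endpoint values $0$ and $1/j$. Hence $a/j\le\theta_j\le1/j$.

For $i\in\mathcal I$, define radii by $r_{i,j}=0$ for $j\le i$ and

$$r_{i,i+1}=\frac1{16qi},\qquad r_{i,j+1}=(1+\theta_j)r_{i,j}\quad(i<j<J_i).$$

For $j\ge J_i$, keep $r_{i,j}$ equal to $r_i:=r_{i,J_i}$. We have $(1+1/j)^a\le1+\theta_j\le1+1/j$ and $A^a\ge A^{1-1/A^2}\ge A/2$. Together with $\sum_{i\in\mathcal I}i^{-2}\le2q/A^2$, this gives

$$\frac1{2i}\le\frac A{32qi}\le r_i\le\frac A{16qi},\qquad K\sum_{i\in\mathcal I}r_i^2\le\frac1{16}.\tag{12}$$

**Step 2: Losses.** The parameter has coordinates $w^{i,k}$ for $i\in\mathcal I$ and $1\le k\le K$, and $w_0=0$. Let $H_r(x)=r^2H(x/r)$, with $H_0=0$. Let $Q_j$ be the box $\{w:|w^{i,k}|\le r_{i,j}\text{ for all }i,k\}$. A sample of task $j$ is a pair $(j,l)$ with $l$ uniform on $\{1,\dots,K\}$. Its loss is

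$$f(w;(j,l))=H_{1/2}\big(\operatorname{dist}(w,Q_j)\big)-\sum_{i,k}H_{r_{i,j}}(w^{i,k})-\frac14w^{j,l},$$

where the last term is omitted if $j\notin\mathcal I$.

The first term is the Moreau envelope of $\frac12\operatorname{dist}(\cdot,Q_j)$, so it is convex, $1$-smooth and $\frac12$-Lipschitz. The sum is convex, $1$-smooth and, by (12), $\frac14$-Lipschitz. For any convex $1$-smooth $g$, co-coercivity shows that $\nabla g-\frac12\mathrm{Id}$ is $\frac12$-Lipschitz. A difference of two such functions is therefore $1$-smooth. Thus $f$ satisfies Assumptions 1 and 2.

On the ball $\|w\|\le1/2$, the first two terms equal $\sum_{i,k}\psi_{r_{i,j}}(w^{i,k})$, where

$$\psi_r(x)=\begin{cases}-x^2/2,&|x|\le r,\\ \frac12(|x|-2r)^2-r^2,&|x|\ge r.\end{cases}$$

**Step 3: The trajectory.** Inside this ball the coordinates evolve separately. Call $(i,k)$ *active* if SGD uses the sample $(i,k)$. Inactive coordinates remain zero, and each $i$ has at most $m\le q$ active coordinates.

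An active coordinate $x$ is zero before task $i$. During task $i$ it follows

$$x\leftarrow(1-\eta)x+\frac\eta4\mathbf 1\{(i,k)\text{ is drawn}\},$$

so by (12),

$$0\le x\le\theta_i/4\le r_i/2\qquad\text{throughout task }i.\tag{13}$$

During task $j>i$, the update is $x\leftarrow(1+\eta)x$ if $x\le r_{i,j}$, and $x\leftarrow(1-\eta)x+2\eta r_{i,j}$ otherwise. Both keep $x$ in $[0,2r_i]$. By induction over the steps, all iterates satisfy $\|w\|^2\le4q\sum_ir_i^2\le1/32$. The trajectory thus stays inside the ball, and $\|d_j\|\le1$ for all $j$.

Let $\mathcal E$ be the event that every active coordinate is drawn at least $N/q$ times. If $q=N$, it always holds. Otherwise $q=2n$ and $N\ge16n\ln(nT)$. A Chernoff bound for each of the $nT$ sample indices then gives $\mathbb P(\mathcal E^c)\le nTe^{-N/(8n)}\le1/T$.

Assume $\mathcal E$, and let $x_j$ be the value of an active coordinate $(i,k)$ after task $j$. Then

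$$x_i\ge\frac Nq\cdot\frac a{4iN}(1-\theta_i)\ge r_{i,i+1}.$$

If $j>i$ and $x_{j-1}\ge r_{i,j}$, the coordinate remains at least $r_{i,j}$ throughout task $j$, and

$$x_j=(1-\theta_j)x_{j-1}+2\theta_jr_{i,j}\ge(1+\theta_j)r_{i,j}\ge r_{i,j+1}.$$

By induction this holds for all $j>i$. In particular, $r_i\le x_T\le2r_i$. For $j\ge J_i$, the same recursion gives

$$0\le x_T-x_j\le2r_i-x_j\le r_i\prod_{l=J_i}^j(1-\theta_l)\le r_i\Big(\frac{J_i}{j+1}\Big)^{3/4}.$$

Summing separately over $j<J_i$ and $j\ge J_i$, we obtain

$$\sum_{j=1}^T(x_T-x_j)^2\le4J_ir_i^2+2J_ir_i^2\le12Air_i^2.\tag{14}$$

**Step 4: Forgetting.** On $\mathcal E$, for every $j$, the values $w_j^{i,k}$ and $w_T^{i,k}$ are either both zero or both at least $r_{i,j}$. No moving coordinate therefore meets the concave part of the loss, and

$$R_j(w_T)-R_j(w_j)=\langle v_j,d_j\rangle+\tfrac12\|d_j\|^2\qquad(j\ge2).$$

Also $\xi_j=0$ for $j\notin\mathcal I$. Lemmas 2 and 3, with $\|d_j\|\le1$, give

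$$\sum_{j=1}^T[R_j(w_T)-R_j(w_j)]\ge-\sum_{i\in\mathcal I}\langle\xi_i,d_i\rangle-\frac\gamma2\sum_{j=2}^T\|d_j\|^2-O(\ln T).\tag{15}$$

Fix $i\in\mathcal I$, and let $(i,k_t)$ be the sample at step $t$ of task $i$. By (13), $d_i^{i,k}\in[r_i/2,2r_i]$ for active $(i,k)$. Hence

$$-\langle\xi_i,d_i\rangle=\frac14\Big[\frac1N\sum_td_i^{i,k_t}-\frac1K\sum_kd_i^{i,k}\Big]\ge\frac14\Big[\frac{r_i}2-\frac{2qr_i}K\Big]=\frac{r_i}{16}.$$

By (12) and (14), the coordinates $(i,\cdot)$ contribute at most

$$\frac q{B^2}\cdot12Air_i^2\le\frac{3A^2}{4B^2}r_i\le\frac{r_i}{32}$$

to $\frac\gamma2\sum_j\|d_j\|^2$. On $\mathcal E$, the left side of (15) is thus at least $\frac1{32}\sum_ir_i-O(\ln T)$. Off $\mathcal E$, it is at least $-T$. Since $\mathbb P(\mathcal E^c)\le1/T$, we get $\Sigma\ge\frac1{64}\sum_ir_i-O(\ln T)$. Finally,

$$\sum_{i\in\mathcal I}r_i\ge\frac A{32q}\ln\frac{qT}{4A^3}\ge\frac B{512q}\ln\frac{128qT}{B^3}\ge\frac{T\Psi(qT)}{512}.$$

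This completes the proof. ∎

### C. Bounded Losses

We use the extension theorem of Wells [16]. Values $g$ and gradients $G$ prescribed on a subset of $\mathbb R^D$ extend to a $1$-smooth function if and only if all pairs $x,y$ in the subset satisfy

$$g(y)\le g(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac14\|x-y\|^2-\tfrac14\|G(x)-G(y)\|^2.$$

For each sample loss in Appendix D-B, keep its values and gradients on $\|w\|\le1$, where both are bounded by $1$. Prescribe zero values and gradients on $\|w\|\ge6$. The condition holds within each region. It also holds between them, because $1+r/2+1/4\le r^2/4$ for $r\ge5$.

The extension $g$ satisfies $\|\nabla g\|\le6$ and $|g|\le18$. The loss $g(6w)/36+1/2$ is therefore $1$-Lipschitz and $1$-smooth, with values in $[0,1]$. Its trajectory is the original one divided by $6$, and its forgetting is the original one divided by $36$. This proves the last claim in Remark 2.

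## Appendix E. Arbitrary Learning-Rate Schedules

*Proof of Theorem 4.* All instances are deterministic and one-dimensional, with $w_0=0$.

(a) Give the first $T-1$ tasks the loss $H(w)$ and the last task the loss $-w$. Then $w_i=0$ for $i<T$ and $w_T=h_T$, so $F_T=H(h_T)$.

(b) Let $E(j)=\sum_{\tau\le j}h_\tau-\ln j$ and $\delta=E(T)-E(s)$. If $\delta\le0$, the claimed bound is zero. Otherwise, let $k$ minimize $E$ on $\{s,\dots,T\}$, so that $k<T$. Give tasks $1,\dots,k$ the loss $H(w)$ and the remaining tasks the loss $H(w-1)$.

The iterates stay in $[0,1]$. For $j\ge k$, the quantity $\pi_j=1-w_j$ satisfies

$$0\le\pi_j\le\exp\Big(-\sum_{\tau=k+1}^jh_\tau\Big)=\frac kje^{E(k)-E(j)}\le\frac kj.$$

In particular, $\pi_T\le\frac kTe^{-\delta}$ and $\sum_{j>k}\pi_j^2\le k-k^2/T$. Therefore

$$\begin{aligned}2\Sigma&=k(1-\pi_T)^2+\sum_{j=k+1}^T(\pi_T^2-\pi_j^2)\\&=T\Big(\frac kT-\pi_T\Big)^2+k-\frac{k^2}T-\sum_{j=k+1}^T\pi_j^2\ \ge\ T\Big(\frac sT\big(1-e^{-\delta}\big)\Big)^2.\end{aligned}$$

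Since $\frac sTe^{-\delta}=\exp(-\sum_{\tau=s+1}^Th_\tau)$, this proves (b).

(c) By (a), $h_T\to0$, so all sufficiently late step sizes are at most $1$. Applying (b) with $s=2^l$ and $T=2^{l+1}$ gives

$$\limsup_{l\to\infty}\sum_{2^l<\tau\le2^{l+1}}h_\tau\le\ln2.$$

Summing over these dyadic intervals yields $\sum_{\tau\le T}h_\tau\le(1+o(1))\ln T$. ∎
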